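# A Short Proof of the Stability Bounds for Preconditioned Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous (2026) showed that the displacement between two runs of preconditioned gradient descent on neighboring datasets follows an explicit linear response. The result has four versions, for deterministic or stochastic gradients, with regularization or with projection. Its proof expands the remainder into as many as five convolutions and estimates each one. We prove all four versions, with the original constants, without these expansions. In the regularized setting, the remainder contracts in conditional mean, so one bias–variance recursion controls it. This also gives a smaller bound, valid in mean square. In the constrained setting, two triangle inequalities beat the original bound from the second iteration onward, without any Lipschitz condition on the Hessians.

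## 1 Introduction

An algorithm whose output changes little when one training example is replaced generalizes well in expectation (Bousquet & Elisseeff, 2002). For gradient methods, this change is usually bounded by coupling two runs (Hardt et al., 2016), or by comparing each run with its limit (Charles & Papailiopoulos, 2018).

Anonymous (2026), hereafter *the source*, gives a finer description for preconditioned methods. Let $\Delta_t$ be the displacement between the runs, $\Delta_\star$ the displacement between the minimizers, and $A$ the gradient step linearized between the minimizers. The main results of the source, Theorems 3.5, 3.7, 4.4 and 4.6, bound the remainder

$$W_t=\Delta_t-\mathcal B_t,\qquad \mathcal B_t=(I-A^t)\Delta_\star .$$

Their proofs unroll the dynamics against powers of $A$. This produces two, four, three and five convolutions, respectively. The last of these, the stochastic projection term, is estimated in four different ways. We know of no other proof of these theorems.

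We estimate $W_t$ as a whole. Our contributions are as follows.

- **One recursion for the regularized setting.** We propagate $W_t$ with the mean dynamics of the algorithm instead of $A$. The Hessian error then multiplies the deterministic vector $\mathcal B_t$ instead of the random vector $\Delta_t$. All the sampling noise enters through one variance, and no per-sample Hessian expansion is needed.
- **Two triangle inequalities for the constrained setting.** We use $W_t=\Delta_t-\mathcal B_t=(\Delta_t-\Delta_\star)+A^t\Delta_\star$. For $t\ge2$, the better of the two resulting bounds is at most the source's *projection coefficient alone*. All other terms in its bounds can be deleted. The case $t=1$ is a one-step computation.
- **The response at a boundary minimizer.** Source Theorem 4.4 also asserts that $\|\mathcal B_t\|\le 2G/(\mu n)$. The source's only argument for this inequality requires vanishing gradients at the minimizers. We give a proof that covers both settings.

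Section 2 fixes notation and states three elementary lemmas. Sections 3 and 4 treat the two settings, and Section 5 discusses earlier work. Complete proofs are in Appendices A–C. They rely on no result of the source.

## 2 Preconditioned (Stochastic) Gradient Descent

Fix datasets $(z_i)_{i\le n}$ and $(\tilde z_i)_{i\le n}$ that differ only at index $j$. Write $f_i=f(\cdot,z_i)$ and $\tilde f_i=f(\cdot,\tilde z_i)$, with averages $F$ and $\tilde F$. Let $x_\star,\tilde x_\star$ be their minimizers on a set $K$. We always assume A 2.1 or A 2.2.

**A 2.1 (Regularized).** $K=\mathbb R^d$ and $f=\ell+r$. The regularizer $r$ is $C^2$, $\mu$-strongly convex and $L_r$-smooth. Each $\ell(\cdot,z)$ is $C^2$, convex and $L_\ell$-smooth, with gradients of norm at most $G$. We put $L=L_\ell+L_r$.

**A 2.2 (Constrained).** $K$ is nonempty, compact and convex. Each $f(\cdot,z)$ is $C^2$, with $\mu I\preceq\nabla^2f\preceq LI$ and $\|\nabla f\|\le G$ on $K$.

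Section 3 needs one more assumption, which the source imposes on every individual loss.

**A 2.3 (Hessian-Lipschitz).** $\nabla^2F$ is $L_H$-Lipschitz.

**Constants.** Given $P\succ0$ and $0<\gamma\le1/(L\lambda_{\max}(P))$, set

$$\lambda=\lambda_{\max}(P),\quad h=\gamma\lambda,\quad \mu_P=\mu\lambda_{\min}(P),\quad \rho=1-\gamma\mu_P,\quad \chi=\sqrt{\lambda/\lambda_{\min}(P)} .$$

We work in the norm $|u|=(\lambda\,u^\top P^{-1}u)^{1/2}$, which dominates the Euclidean norm $\|u\|$. For random $u$, we write $|u|_2=(\mathbb E|u|^2)^{1/2}$.

**Algorithms.** Let $\Pi$ be the projection onto $K$ for $|\cdot|$, and let $V_\phi(x)=x-\gamma P\nabla\phi(x)$. The two runs start at $x_0=\tilde x_0\in K$ and follow

$$x_{t+1}=\Pi V_{\phi_t}(x_t),\qquad \tilde x_{t+1}=\Pi V_{\tilde\phi_t}(\tilde x_t).$$

For deterministic updates (PGD), $(\phi_t,\tilde\phi_t)=(F,\tilde F)$, and we set $\theta=0$. For stochastic updates (PSGD), $(\phi_t,\tilde\phi_t)=(f_{I_t},\tilde f_{I_t})$ with i.i.d. uniform indices $I_t$, and we set $\theta=1$. The symbol $\mathbb E_t$ denotes expectation given $I_0,\dots,I_{t-1}$.

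**Notations.** Let $\Delta_t=x_t-\tilde x_t$ and $\Delta_\star=x_\star-\tilde x_\star$. Let $\delta=\nabla f_j-\nabla\tilde f_j$ and $\delta_\star=\delta(\tilde x_\star)$. Define

$$H=\int_0^1\nabla^2F(\tilde x_\star+s\Delta_\star)\,ds,\qquad \bar H_t=\int_0^1\nabla^2F(\tilde x_t+s\Delta_t)\,ds,\qquad A=I-\gamma PH .$$

The vectors $\mathcal B_t$ and $W_t$ are as in the introduction, so $W_0=0$. The initial distances are $D_0=|x_0-x_\star|$, $\tilde D_0=|x_0-\tilde x_\star|$ and $D_\Sigma=D_0+\tilde D_0$. With $s_t=\sum_{k<t}\rho^k$, $v_t=\sum_{k<t}\rho^{2k}$ and $0^0=1$, put

$$a_t=\frac{2Ghs_t}{n},\qquad R_t=\theta Gh\sqrt{v_t},\qquad \varepsilon_t=D_\Sigma\rho^t+2R_t .$$

The sequences $a_t$ and $R_t$ are nondecreasing. Summing the geometric series gives

$$hs_t\le\frac{\lambda}{\mu_P},\qquad h\sqrt{v_t}\le\lambda\sqrt{\frac{\gamma}{\mu_P}}\;\omega_t,\qquad\text{where }\omega_t=\sqrt{1-\rho^{2t}}. \tag{2.1}$$

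**Basic estimates.** Our only probabilistic tool is a variant of Dalalyan & Karagulyan (2019, Lemma 1).

**Lemma 2.4 (Bias–variance recursion).** *Let $u_k,w_k$ be square-integrable random elements of a Euclidean space with norm $|\cdot|$, and let $b_k,\sigma\ge0$. Suppose that for all $k<t$,*

$$|u_{k+1}|\le|w_k|,\qquad |\mathbb E_kw_k|_2\le\rho|u_k|_2+b_k,\qquad |w_k-\mathbb E_kw_k|_2\le\sigma .$$

*Then $|u_t|_2\le\rho^t|u_0|_2+\sum_{k<t}\rho^{t-1-k}b_k+\sigma\sqrt{v_t}$.*

It yields the classical convergence and coupling bounds.

**Lemma 2.5 (Convergence and coupling).** *In both settings,*

$$|x_t-x_\star|_2\le D_0\rho^t+R_t,\qquad |\tilde x_t-\tilde x_\star|_2\le\tilde D_0\rho^t+R_t, \tag{2.2}$$

$$\mathbb E|\Delta_t|\le a_t,\qquad |\Delta_t|_2\le a_t+2R_t/\sqrt n. \tag{2.3}$$

**Lemma 2.6 (Size of the response).** *In both settings,*

$$|\mathcal B_t|\le\min\{|\Delta_\star|,\;hs_t\|H\Delta_\star\|\},\qquad \max\{\|\mathcal B_t\|,\|\Delta_\star\|\}\le\frac{2G}{\mu n}.$$

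The proofs are in Appendix A.

## 3 Regularized Preconditioned Gradient Descent

This section assumes A 2.1 and A 2.3. The proofs are in Appendix B. The following identity replaces both regularized decompositions of the source.

**Proposition 3.1 (One-step identity).** *For $k\ge0$,*

$$\mathbb E_kW_{k+1}=\underbrace{(I-\gamma P\bar H_k)W_k}_{\text{contraction}}-\underbrace{\gamma P\Big[(\bar H_k-H)\mathcal B_k+\frac{\delta(\tilde x_k)-\delta_\star}{n}\Big]}_{\text{bias}}. \tag{3.1}$$

Since $\mathcal B_k$ is deterministic and of order $1/n$, the bias is $O(1/n)$ times an optimization error. One application of Lemma 2.4 gives the following bound.

**Theorem 3.2 (Regularized stability).** *For PGD and PSGD, and every $t\ge1$,*

$$\begin{aligned}|W_t|_2\le{}&\Big(\frac{hL_\ell\tilde D_0}{n}+\frac{h^2L_HGD_\Sigma}{2n}(t-1)\Big)t\rho^{t-1}\\&+R_t\Big[\frac{2+2L_\ell h\sqrt{v_t}}{\sqrt n}+\frac{hs_t}{n}\Big(3L_\ell+\frac{2L_HG}{\mu}\Big)\Big].\end{aligned} \tag{3.2}$$

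### 3.1 Deterministic PGD: transient remainder

Here $R_t=0$, so the second line of (3.2) vanishes.

**Corollary 3.3 (Source Theorem 3.5).** *For all $t\ge0$, $\|\mathcal B_t\|\le\min\{2Ght/n,\,2G/(\mu n)\}$. For PGD and $t\ge1$,*

$$\|W_t\|\le\Big(\frac{2hL_\ell\tilde D_0}{n}+\frac{h^2L_HGD_\Sigma}{2n}t\Big)t\rho^{t-1}.$$

*For fixed problem constants and step size, the right side is $O(1/n)$ uniformly in $t$ and tends to zero as $t\to\infty$.*

### 3.2 Stochastic PSGD: transient and noise

**Corollary 3.4 (Source Theorem 3.7).** *For PSGD and $t\ge1$, $\mathbb E\|W_t\|\le\mathcal E_t$, where*

$$\begin{aligned}\mathcal E_t={}&\Big[\frac{2hL_\ell\tilde D_0}{n}+h^2L_HGD_\Sigma\Big(\frac t{2n}+\sqrt{\frac tn}\Big)\Big]t\rho^{t-1}+2\lambda G\sqrt{\frac{\gamma}{\mu_Pn}}\;\omega_t\\&+\frac{2\lambda^2G}{\mu_P}\Big(2L_\ell+\frac{\lambda L_HG}{\mu_P}\Big)\Big(\frac1n\sqrt{\frac\gamma{\mu_P}}+\frac\gamma{\sqrt n}\Big)\omega_t .\end{aligned}$$

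Theorem 3.2 is stronger. It controls the second moment, and it has neither of the two terms of $\mathcal E_t$ proportional to $L_H/\sqrt n$.

## 4 Constrained Setting

This section assumes only A 2.2. The proofs are in Appendix C.

**Theorem 4.1 (Projected stability).** *For projected PGD and PSGD, and every $t\ge0$,*

$$\mathbb E|W_t|\le a_t+\min\{|\Delta_\star|,\;hs_t\|H\Delta_\star\|\}, \tag{4.1}$$

$$\mathbb E|W_t|\le\varepsilon_t+\rho^t|\Delta_\star|. \tag{4.2}$$

*At the first step, we also have $\mathbb E|W_1|\le\varepsilon_1+hL\tilde D_0/n$.*

The source states its theorems through two projection coefficients, defined in its equations (C.22)–(C.24) and (D.23)–(D.25). We recall them only to compare bounds:

$$D_t^\Pi=\min\{Z_t,T_t\}\ \text{ for }\theta=0,\qquad S_t^\Pi=\min\{Z_t,E_t,N_t,T_t\}\ \text{ for }\theta=1,$$

where

$$\begin{aligned}
Z_t&=\sum_{k<t}\rho^{t-1-k}m_k,\qquad m_k=\min\Big\{\rho a_k+\frac{2G}n\Big(\frac{\rho\chi}\mu+2h\Big),\ \rho\varepsilon_k+2\theta Gh\Big\},\\
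E_t&=4Ghs_t,\qquad N_t=\Big(3+\frac L\mu\Big)a_t+h(L-\mu)\sum_{k<t}\rho^{t-1-k}a_k,\\
T_t&=\varepsilon_t+\chi\|\Delta_\star\|\rho^t+2hL\sum_{k<t}\rho^{t-1-k}\varepsilon_k+\theta h\nu_\star\sqrt{v_t},
\end{aligned}$$

and $\nu_\star=(L-\mu)\|\Delta_\star\|+\|\delta_\star\|\sqrt{(1-1/n)/n}$.

**Proposition 4.2 (Comparison).** *For $t\ge1$,*

$$\mathbb E|W_t|\le\min\{Z_t,E_t,N_t,T_t\}+\mathbf 1_{\{t=1\}}\frac{hL\tilde D_0}{n}.$$

In the two corollaries below, $L_H$ may be any nonnegative number.

### 4.1 Deterministic projected PGD

**Corollary 4.3 (Source Theorem 4.4).** *For all $t\ge0$, $\|\mathcal B_t\|\le2G/(\mu n)$. For projected PGD and $t\ge1$,*

$$\|W_t\|\le\Big(\frac{2hL\tilde D_0}{n}+\frac{h^2L_HGD_\Sigma}{2n}t\Big)t\rho^{t-1}+D_t^\Pi,\qquad D_t^\Pi\le D_\Sigma t\rho^t .$$

*For $t\ge2$, the first summand can be omitted.*

The two triangle inequalities lose little in the worst case. Take $K=[0,1]$, $P=1$ and $x_0=1$. Let every loss be $x^2/2$, except that $\tilde f_j(x)=x^2/2+x$. Both minimizers are $0$, while $x_t=\rho^t$ and $\tilde x_t=(\rho^t-(1-\rho^t)/n)_+$. Hence $W_t=\min\{(1-\rho^t)/n,\rho^t\}$. With $G=2$, Theorem 4.1 gives $\min\{4(1-\rho^t)/n,2\rho^t\}$, which is within a factor of four for all $t$, $n$ and $\gamma$.

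### 4.2 Stochastic projected PGD

**Corollary 4.4 (Source Theorem 4.6).** *Let $\mathcal E_t^{\mathrm p}$ be $\mathcal E_t$ with $L$ in place of $L_\ell$. For projected PSGD and $t\ge1$,*

$$\mathbb E\|W_t\|\le\mathcal E_t^{\mathrm p}+S_t^\Pi,$$

*and $\mathcal E_t^{\mathrm p}$ can be omitted for $t\ge2$. Moreover, $S_t^\Pi=O(1/n)$ uniformly in $t$ and $\gamma$, and*

$$\begin{aligned}S_t^\Pi\le{}&(D_\Sigma+\chi\|\Delta_\star\|)\rho^t+2hLD_\Sigma t\rho^{t-1}\\&+\lambda\sqrt{\frac\gamma{\mu_P}}\Big[2G+\frac{4\lambda LG}{\mu_P}+(L-\mu)\|\Delta_\star\|+\frac{\|\delta_\star\|}{\sqrt n}\Big]\omega_t .\end{aligned} \tag{4.3}$$

## 5 Related Work

**The source.** The response $\mathcal B_t$ and the bounds recovered in our four corollaries are due to Anonymous (2026). Its expansions are modeled on Sheshukova et al. (2025). We share with it the estimates of Lemma 2.5 and the comparison of $\bar H_k$ with $H$. Lemma 2.6 extends its spectral argument (A.10) to boundary minimizers, and our first-step identity is the case $t=1$ of its Proposition 4.3.

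Inequality (4.2) appears there, in essentially this form, as the side remark (D.49). Its Appendix D.5.1 also notes that $N_t$ and $T_t$ do not improve the elementary bound on $\mathbb E\|\Delta_t\|$, and expressly leaves the other candidates aside. Proposition 4.2 shows that (4.1) and (4.2) together beat all four candidates as bounds on the whole remainder. This is what makes the decomposition unnecessary.

**Stability of gradient methods.** The coupling argument behind (2.3) is that of Hardt et al. (2016). The bound on $\Delta_\star$ goes back to Bousquet & Elisseeff (2002) and Shalev-Shwartz et al. (2010). Passing through the minimizers, as in (4.2), follows Charles & Papailiopoulos (2018); see also Attia & Koren (2022).

**Mean-square recursions.** Treating the bias and the variance of a contractive recursion separately is standard in the analysis of Langevin algorithms (Dalalyan & Karagulyan, 2019; Li et al., 2021). Vary et al. (2026) use a related separation to bound the displacement of PSGD in mean square. We apply the idea to the remainder $W_t$.

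**Linear responses.** Luo et al. (2023) approximate leave-one-out iterates by a recursion linearized along the training path, and bound its error at every iteration. A response of the same shape as $\mathcal B_t$ is used for data attribution by Bae et al. (2024).

## 6 Conclusion

The four stability theorems of the source follow from one bias–variance recursion, two triangle inequalities and a check of the first projected step. Its generalization bounds take these theorems as input and are unaffected. Our argument does not estimate the individual convolutions, so the source's appendices remain the reference for their separate sizes.

## A Proofs of the Basic Estimates

### A.1 Generalities

The definition of $|\cdot|$ gives $\|u\|\le|u|\le\chi\|u\|$ and $|\gamma Pu|\le h\|u\|$.

If $\mu I\preceq M\preceq LI$, then $I-\gamma PM$ is self-adjoint for $|\cdot|$. It is similar to $I-\gamma P^{1/2}MP^{1/2}$, so its spectrum lies in $[0,\rho]$. Taking for $M$ a Hessian averaged along a segment shows that $V_\phi$ is $\rho$-Lipschitz on $K$ for $|\cdot|$, whenever $\phi\in\{F,\tilde F,f_i,\tilde f_i\}$.

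We use two textbook facts on projections (Bauschke & Combettes, 2011, Chapters 3–4). First, $\Pi$ and $Q=\Pi-\mathrm{Id}$ are $1$-Lipschitz for $|\cdot|$. Second, a point $q\in K$ equals $\Pi(v)$ exactly when $(v-q)^\top P^{-1}(y-q)\le0$ for all $y\in K$. First-order optimality therefore gives $x_\star=\Pi V_F(x_\star)$ and $\tilde x_\star=\Pi V_{\tilde F}(\tilde x_\star)$.

Finally, $\|\delta\|\le2G$ on $K$. Under A 2.1, the Jacobian of $\delta$ is a difference of two matrices between $0$ and $L_\ell I$, so $\delta$ is $L_\ell$-Lipschitz. Likewise, $\delta$ is $L$-Lipschitz under A 2.2.

### A.2 Proof of Lemma 2.4

By orthogonality of $\mathbb E_kw_k$ and $w_k-\mathbb E_kw_k$, we have $|u_{k+1}|_2^2\le(\rho|u_k|_2+b_k)^2+\sigma^2$. Put $c_0=|u_0|_2$ and $c_{k+1}=\rho c_k+b_k$. If $|u_k|_2\le c_k+\sigma\sqrt{v_k}$, the triangle inequality in $\mathbb R^2$ gives

$$|u_{k+1}|_2\le\sqrt{(c_{k+1}+\rho\sigma\sqrt{v_k})^2+\sigma^2}\le c_{k+1}+\sigma\sqrt{\rho^2v_k+1}=c_{k+1}+\sigma\sqrt{v_{k+1}} .$$

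The claim follows by induction. □

### A.3 Proof of Lemma 2.5

**Convergence.** Take $u_k=x_k-x_\star$ and $w_k=V_{\phi_k}(x_k)-V_F(x_\star)$. Then $|u_{k+1}|\le|w_k|$ and $|\mathbb E_kw_k|=|V_F(x_k)-V_F(x_\star)|\le\rho|u_k|$. The noise $\nabla\phi_k(x_k)-\nabla F(x_k)$ is the centered version of a vector of norm at most $G$, since any regularizer cancels. Apply Lemma 2.4 with $b_k=0$ and $\sigma=\theta Gh$. The second run is treated identically.

**Coupling.** We have $\nabla\phi_k-\nabla\tilde\phi_k=J_k\delta$, where $J_k=1/n$ for PGD and $J_k=\mathbf 1_{\{I_k=j\}}$ for PSGD. Hence

$$|\Delta_{k+1}|\le w_k:=\rho|\Delta_k|+2GhJ_k .$$

Taking expectations and iterating gives $\mathbb E|\Delta_t|\le a_t$. For the second moment, apply Lemma 2.4 to the scalars $u_k=|\Delta_k|$, with $b_k=2Gh/n$ and $\sigma=2\theta Gh/\sqrt n$. □

### A.4 Proof of Lemma 2.6

The definition of $\mathcal B_k$ gives $\mathcal B_0=0$ and

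$$\mathcal B_{k+1}=A\mathcal B_k+\gamma PH\Delta_\star, \tag{A.1}$$

so $|\mathcal B_t|\le hs_t\|H\Delta_\star\|$.

The matrix $A$ is self-adjoint for $|\cdot|$. Since $HA$ is symmetric, it is also self-adjoint for $\|u\|_H=(u^\top Hu)^{1/2}$. The spectrum of $I-A^t$ lies in $[0,1]$, so $|\mathcal B_t|\le|\Delta_\star|$ and $\|\mathcal B_t\|_H\le\|\Delta_\star\|_H$.

Adding the two optimality conditions on $K$ gives

$$0\ge\langle\nabla F(x_\star)-\nabla\tilde F(\tilde x_\star),\Delta_\star\rangle=\langle H\Delta_\star+\delta_\star/n,\Delta_\star\rangle .$$

Thus $\mu\|\Delta_\star\|^2\le\|\Delta_\star\|_H^2\le(2G/n)\|\Delta_\star\|$, which proves $\|\Delta_\star\|\le2G/(\mu n)$. Consequently $\mu\|\mathcal B_t\|^2\le\|\mathcal B_t\|_H^2\le\|\Delta_\star\|_H^2\le(2G/n)^2/\mu$. □

## B Proofs for Regularized PGD and PSGD

### B.1 Proof of Proposition 3.1

Stationarity gives $H\Delta_\star=\nabla F(x_\star)-\nabla F(\tilde x_\star)=-\delta_\star/n$. The updates and (A.1) therefore read

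$$\mathbb E_k\Delta_{k+1}=\Delta_k-\gamma P\Big(\bar H_k\Delta_k+\frac{\delta(\tilde x_k)}n\Big),\qquad \mathcal B_{k+1}=\mathcal B_k-\gamma P\Big(H\mathcal B_k+\frac{\delta_\star}n\Big).$$

Subtract, and substitute $\Delta_k=W_k+\mathcal B_k$. □

### B.2 Proof of Theorem 3.2

We apply Lemma 2.4 with $u_k=W_k$ and $w_k=W_{k+1}$, for $k<t$. Since $\|H\Delta_\star\|\le2G/n$, Lemma 2.6 gives

$$\|\mathcal B_k\|\le\min\{2Ghk/n,\ 2G/(\mu n)\}. \tag{B.1}$$

**Bias.** Comparing the integrands of $\bar H_k$ and $H$ gives $\|\bar H_k-H\|\le\frac{L_H}2(|x_k-x_\star|+|\tilde x_k-\tilde x_\star|)$. By (2.2), the bias in (3.1) has $|\cdot|_2$-norm at most

$$\frac{hL_H}2(D_\Sigma\rho^k+2R_t)\|\mathcal B_k\|+\frac{hL_\ell}n(\tilde D_0\rho^k+R_t).$$

Use the first entry of (B.1) against $D_\Sigma\rho^k$, and the second against $R_t$. We may then take

$$b_k=\frac hn\big(L_\ell\tilde D_0+L_HGD_\Sigma hk\big)\rho^k+\frac hn\Big(L_\ell+\frac{2L_HG}\mu\Big)R_t .$$

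**Variance.** For PGD the variance is zero. For PSGD the regularizer disappears on centering, so

$$W_{k+1}-\mathbb E_kW_{k+1}=-\gamma P(g_k-\mathbb E_kg_k),\qquad g_k=\nabla\ell(x_k,z_{I_k})-\nabla\ell(\tilde x_k,\tilde z_{I_k}).$$

Here $\|g_k\|\le2G\,\mathbf 1_{\{I_k=j\}}+L_\ell|\Delta_k|$, and centering does not increase the second moment. By (2.3), we may take

$$\sigma=\theta Gh\Big(\frac2{\sqrt n}+\frac{2L_\ell hs_t}n+\frac{2L_\ell h\sqrt{v_t}}{\sqrt n}\Big).$$

The sum $\sum_{k<t}\rho^{t-1-k}b_k+\sigma\sqrt{v_t}$ is exactly the right side of (3.2). □

### B.3 Proofs of Corollaries 3.3 and 3.4

The inequalities of Corollary 3.3 follow from (B.1) and from (3.2) with $R_t=0$. The sequence $t^2\rho^{t-1}$ is bounded and tends to zero. Also, $\|\nabla r(x_\star)\|\le G$ gives $D_0\le\chi(\|x_0-\arg\min r\|+G/\mu)$ for every dataset, and likewise for $\tilde D_0$. This proves the last sentence of that corollary.

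For Corollary 3.4, (2.1) and $\omega_t\le1$ bound the second line of (3.2) by

$$2\lambda G\sqrt{\frac\gamma{\mu_Pn}}\,\omega_t+\frac{2\lambda^2G}{\mu_P}\Big[L_\ell\frac\gamma{\sqrt n}+\Big(\frac32L_\ell+\frac{L_HG}\mu\Big)\frac1n\sqrt{\frac\gamma{\mu_P}}\Big]\omega_t .$$

Since $1/\mu\le\lambda/\mu_P$, a termwise comparison gives $\mathbb E\|W_t\|\le|W_t|_2\le\mathcal E_t$. □

## C Proofs for Projected PGD and PSGD

### C.1 Proof of Theorem 4.1

**The two triangle inequalities.** For (4.1), write $|W_t|\le|\Delta_t|+|\mathcal B_t|$ and use (2.3) and Lemma 2.6. For (4.2), write $W_t=(x_t-x_\star)-(\tilde x_t-\tilde x_\star)+A^t\Delta_\star$ and use (2.2).

**The first step.** Consider PGD first. Substitute $\Pi=\mathrm{Id}+Q$ in the updates and in the fixed-point equations. Since $A\Delta_\star=V_F(x_\star)-V_F(\tilde x_\star)$ and $V_F-V_{\tilde F}=-\gamma P\delta/n$, we obtain

$$W_1=\big[QV_F(x_0)-QV_F(x_\star)\big]-\big[QV_{\tilde F}(x_0)-QV_{\tilde F}(\tilde x_\star)\big]-\frac\gamma nP\big(\delta(x_0)-\delta_\star\big).$$

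Thus $|W_1|\le\rho D_\Sigma+hL\tilde D_0/n$. Passing to PSGD moves each of $x_1,\tilde x_1$ by at most $Gh=R_1$ in expectation, by the noise bound in Appendix A.3. □

### C.2 Proof of Proposition 4.2

**The candidates $E_t,N_t,T_t$.** We have $\|H\Delta_\star\|=\|\nabla F(x_\star)-\nabla F(\tilde x_\star)\|\le\min\{2G,\,2LG/(\mu n)\}$. So the right side of (4.1) is at most $4Ghs_t=E_t$, and also at most $(1+L/\mu)a_t\le N_t$. The right side of (4.2) is at most the sum of the first two terms of $T_t$.

**The candidate $Z_t$.** Only the last and first terms of this sum are needed. Lemma 2.6 and the triangle inequality through $x_0$ give

$$|\Delta_\star|\le\min\{2G\chi/(\mu n),\ D_\Sigma\},\qquad\text{hence}\qquad\rho|\Delta_\star|\le m_0 .$$

Next, $a_t=\rho a_{t-1}+2Gh/n$, $\ (1-\rho)\chi/\mu=\gamma\lambda_{\min}(P)\chi\le h$, and $\sqrt{v_t}\le\rho\sqrt{v_{t-1}}+1$. Therefore

$$a_t+|\Delta_\star|\le\rho a_{t-1}+\frac{2G}n\Big(\frac{\rho\chi}\mu+2h\Big),\qquad \varepsilon_t\le\rho\varepsilon_{t-1}+2\theta Gh .$$

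The two right sides are the two entries of $m_{t-1}$. For $t\ge2$, (4.1) and (4.2) now give

$$\mathbb E|W_t|\le m_{t-1}+\rho^t|\Delta_\star|\le m_{t-1}+\rho^{t-1}m_0\le Z_t .$$

For $t=1$, (4.1) and the first-step bound give $\mathbb E|W_1|\le m_0+hL\tilde D_0/n$, and $m_0=Z_1$. □

### C.3 Proofs of Corollaries 4.3 and 4.4

Both remainder bounds follow from Proposition 4.2, because their first summands are nonnegative and are at least $2hL\tilde D_0/n$ at $t=1$. The bound on $\mathcal B_t$ is Lemma 2.6. The remaining assertions are geometric sums.

For $\theta=0$, we have $m_k\le D_\Sigma\rho^{k+1}$, so $D_t^\Pi\le Z_t\le D_\Sigma t\rho^t$.

For $\theta=1$, monotonicity of $a_k$ and (2.1) give

$$S_t^\Pi\le N_t\le\Big(3+\frac L\mu+\frac{\lambda L}{\mu_P}\Big)\frac{2\lambda G}{\mu_Pn},$$

which is $O(1/n)$ uniformly in $t$ and $\gamma$. Monotonicity of $R_k$ gives

$$S_t^\Pi\le T_t\le(D_\Sigma+\chi\|\Delta_\star\|)\rho^t+2hLD_\Sigma t\rho^{t-1}+h\sqrt{v_t}\,\big(2G+4LGhs_t+\nu_\star\big).$$

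Applying (2.1) and $\nu_\star\le(L-\mu)\|\Delta_\star\|+\|\delta_\star\|/\sqrt n$ yields (4.3). □
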